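# Preserving Acceleration in Federated Learning via Momentum Aggregation: Tight Bounds for Averaged, Kept and Reset Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the nodes of a federated learning (FL) system run momentum gradient descent (MGD), each round must average, keep or reset their momentum buffers. All three policies are in use, but existing upper bounds cannot show that one is better than another. In this paper, we determine the optimally tuned worst-case round complexity of each policy on heterogeneous convex quadratics with a common minimizer. The bounds are tight up to absolute constants for every condition number $\kappa$, every positive Hessian divergence and every number $\tau\ge2$ of local steps. Under unrestricted heterogeneity, averaging has complexity $\Theta(\sqrt\kappa)$. Keeping and resetting have complexity $\Theta(\kappa)$, the same as using no momentum. We also study averaging the buffers once every $r$ rounds. For similar nodes and enough local steps, this costs a factor $\Theta(\sqrt r)$ until acceleration disappears. For arbitrary nodes and $r\le\sqrt\kappa/10$, it costs a factor $\Omega(r)$.

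## I. Introduction

Training data are often spread over devices whose links are much slower than their processors. *Federated learning* (FL) addresses this imbalance by letting each node take several gradient steps before a server averages the models [1]. The number of communication rounds is then the main cost.

In centralized training, momentum gradient descent (MGD) reduces the iteration complexity on quadratics from order $\kappa$ to order $\sqrt\kappa$ [2]. Liu, Chen, Chen and Zhang brought MGD into the local update in *momentum federated learning* (MFL) [3]. Their idea is to aggregate the momentum together with the model, and to analyze the averaged pair through its gap from centralized MGD.

Aggregating the momentum doubles the message size, so its necessity has been examined repeatedly. The work in [4] proved a linear speedup with averaged buffers and contrasted this with the practice of clearing them. In [5], averaging, keeping and resetting were compared experimentally. DiLoCo keeps the optimizer states local [6], whereas the analysis in [7] averages them. The work in [8] proposed averaging the states less often than the models and proved convergence of that scheme.

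However, these works do not settle whether, or how often, momentum must be aggregated. The guarantees in [3], [4], [7], [8] are upper bounds, and none has an accelerated dependence on $\kappa$. The accelerated local methods in [9], [10] assume that all nodes have the same loss. The lower bound for local gradient descent in [11] involves no momentum, and the one in [12] concerns cyclic participation. To our knowledge, neither an accelerated rate for heterogeneous local MGD nor a separation between the buffer policies has been proved.

We answer the question on quadratics. This is the natural class for it, since even centralized MGD does not accelerate on general smooth strongly convex functions [13]. Our contributions are the following.

- *Acceleration by aggregation:* We prove that MFL attains exactly the linear rate of centralized MGD in a range of accelerating parameters, however different the nodes are.
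- *Comparison of the three policies:* We prove matching upper and lower bounds for averaging, keeping and resetting. Keeping the buffers loses all acceleration in the worst case, even with two local steps.
- *Cost of infrequent aggregation:* We give a tight trade-off for similar nodes and a stronger lower bound for arbitrary nodes.

Section II gives the system model and Section III reviews existing solutions. Section IV defines the policies and their complexity. Section V proves the upper bounds, and Section VI matches them. Sections VII and VIII discuss the results and conclude.

## II. System Model

We consider $N$ edge nodes and a server. Node $i$ holds a dataset $\mathcal D_i$, and a bar denotes the average over nodes with weights proportional to $|\mathcal D_i|$. The local losses are

$$F_i(w)=\tfrac12(w-w^*)^{\mathrm T}H_i(w-w^*),$$

as in realizable least squares. The global loss is $F=\overline{F_i}$, with Hessian $H=\overline{H_i}$. A local Hessian may be singular, so one node need not be able to identify $w^*$.

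**Assumption 1.** *For given $0<\mu\le L$ and $0<\delta\le L$:*

1. $0\preceq H_i\preceq LI$ *for all $i$;*
2. $H\succeq\mu I$;
3. $\|H_i-H\|\le\delta$ *for all $i$.*

Condition 3 is vacuous when $\delta=L$. We define

$$\kappa\triangleq\frac L\mu,\qquad \chi\triangleq\min\Big\{\kappa,\frac{\delta^2}{\mu^2}\Big\},\qquad \Phi_r(x)\triangleq\min\{x,\sqrt{rx}\},$$

with $\Phi_\infty(x)=x$ and $1/\infty=0$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

## III. Existing Solutions

### A. Centralized Learning Solution

With step size $\eta>0$ and momentum factor $0\le\gamma<1$, MGD performs

$$d(t+1)=\gamma d(t)+\nabla F(w(t)),\qquad w(t+1)=w(t)-\eta d(t+1).\tag{1}$$

Its best worst-case convergence factor on quadratics is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ [2].

### B. FL Solution

In FL without momentum, every node takes $\tau$ gradient steps and the models are averaged. For $\eta=1/L$, a round multiplies $w-w^*$ by the matrix

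$$0\preceq\overline{(I-H_i/L)^\tau}\preceq I-H/L\preceq(1-1/\kappa)I.\tag{2}$$

## IV. Design of the Buffer Policies

### A. Motivation

A local buffer is the sum of the average momentum and a deviation. The average carries the acceleration, while the deviation drives the local models apart. Resetting discards both parts and keeping retains both. The aggregation step of MFL removes only the deviation.

### B. The Policies

Fix $\tau\ge2$. All nodes start from the same model with zero momentum. Round $k=1,2,\dots$ has two stages.

*1) Local Update:* Node $i$ applies (1) to $F_i$ for $\tau$ steps, using its own pair $(w_i,d_i)$.

*2) Global Aggregation:* Every model is replaced by $\overline{w_i}$. Under *policy $r$*, every buffer is replaced by $\overline{d_i}$ if $r$ divides $k$, and is otherwise unchanged. Under the *reset policy*, every buffer is set to zero.

Policy $1$ is MFL, and policy $\infty$ always keeps the buffers. As in [3], we define $w(t)=\overline{w_i(t)}$ at every step $t$.

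**Definition 1** (Round complexity). *For a policy and parameters $(\eta,\gamma)$, let*

$$\rho\triangleq\sup\ \limsup_{k\to\infty}\|w(k\tau)-w^*\|^{1/k},$$

*where the supremum is over all systems satisfying Assumption 1 and all initial models. The round complexity is the infimum of $1/(1-\rho)$ over all $(\eta,\gamma)$ with $\rho<1$. We denote it by $R_r$ or $R_{\mathrm{reset}}$.*

This quantity measures the rounds needed, asymptotically, to reduce the error by a constant factor. By (2), it lies in $[1,\kappa]$ for every policy.

## V. Convergence Analysis

In this section, we first describe MGD on a scalar loss. We then bound the gap from centralized MGD and derive the upper bounds.

### A. Preliminaries

Translate so that $w^*=0$, and put

$$v=-\eta d,\qquad \epsilon=1-\sqrt\gamma,\qquad h=\tau\epsilon,\qquad m=\sum_{j=0}^{\tau-1}\gamma^j.$$

On a scalar loss of curvature $\ell/\eta$, one step multiplies $(w,v)$ by

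$$M_\ell=\begin{pmatrix}1-\ell&\gamma\\-\ell&\gamma\end{pmatrix}.$$

Define polynomials in $\ell$ by $\psi_0=0$, $\psi_1=1$ and $\psi_{j+1}=(1+\gamma-\ell)\psi_j-\gamma\psi_{j-1}$. Induction gives

$$M_\ell^j=\begin{pmatrix}a_j&\gamma\psi_j\\-\ell\psi_j&b_j\end{pmatrix},\qquad b_j=\gamma(\psi_j-\psi_{j-1}),\tag{3}$$

$$a_j=b_j+(1-\gamma-\ell)\psi_j=1-\ell\sum_{i\le j}\psi_i,\tag{4}$$

$$\psi_j-\psi_{j-1}=\gamma^{j-1}-\ell\sum_{i<j}\gamma^{j-1-i}\psi_i.\tag{5}$$

If $\ell=\epsilon^2+4\sqrt\gamma\sin^2(\theta/2)$ with $0<\theta<\pi$, then $\psi_j=\gamma^{(j-1)/2}\sin j\theta/\sin\theta$. In that case

$$a_j=\gamma^{j/2}(\cos j\theta-q\sin j\theta),\qquad b_j=\gamma^{j/2}(\cos j\theta+q\sin j\theta),\tag{6}$$

where $q=\tan(\theta/2)-\epsilon/\sin\theta$. In particular, the zeros of $\psi_\tau$ are

$$s_i=\epsilon^2+4\sqrt\gamma\sin^2\frac{i\pi}{2\tau},\qquad 1\le i<\tau.$$

**Lemma 1.** *We have $4/\tau^2\le s_1\le11/m^2$. If $0\le\ell<s_1$, then $0<\psi_j\le m$ for $1\le j\le\tau$, and $E\triangleq\gamma^\tau-b_\tau$ satisfies*

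$$\gamma m\ell\psi_\tau/8\le E\le\ell m^2.$$

**Lemma 2.** *Let $h\le1/4$ and $0\le\ell\le1$. For $1\le j\le\tau$, we have $|\psi_j|\le j$, $|\psi_j-\psi_{j-1}|\le2$ and $|a_j|\le2$. Moreover:*

1. *If $\ell\tau^2\le1/2$, then $0\le b_\tau\le e^{-2h}$ and $0\le a_\tau\le1-\ell\tau^2/8$.*
2. *Otherwise, $|a_\tau|,|b_\tau|\le\exp(-h+\max\{\ell,h\}/2)$.*

*Proof.* Both lemmas are proved in Appendix A. ∎

### B. Gap from Centralized MGD

Let $w_c(t)=a_t(\eta H)w(0)$ be centralized MGD with the same parameters. For a sequence $w$, write $\|w\|_T=\max_{t\le T}e^{\epsilon t/4}\|w(t)\|$.

**Proposition 1** (Gap under policy $r$). *Suppose that $h\le1/4$, $\eta\mu=\epsilon^2$ and $\eta L\le\max\{1/(2\tau^2),h,1/r\}$. Then, for every $T$,*

$$\|w-w_c\|_T\le44\,\frac{\delta^2}{\mu^2}\min\{rh^2,h\}\,\|w\|_T.\tag{7}$$

*Proof.* Following the two-stage argument of [3, Proposition 1], we bound the local deviations and then their effect on the average. Appendix B gives the details. ∎

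For $r=1$ the gap is quadratic in $h$, whereas for $r=\infty$ it is linear. Aggregation therefore permits more progress per round.

### C. Global Convergence

**Proposition 2** (Similar nodes). *Let*

$$Q=1+\min\{\sqrt\kappa,\Phi_r(\kappa/\tau^2)\}+\Phi_r(\delta^2/\mu^2).$$

*With $h=1/(100Q)$ and $\eta=\epsilon^2/\mu$, policy $r$ satisfies*

$$\|w(k\tau)\|\le4e^{-k/(400Q)}\|w(0)\|.$$

*Hence $R_r=O(Q)$.*

*Proof.* We have $\eta L=\kappa h^2/\tau^2$. The minimum in $Q$ equals $\sqrt\kappa$, $\kappa/\tau^2$ or $\sqrt{r\kappa}/\tau$. Accordingly, $\eta L$ is at most $1/(2\tau^2)$, $h$ or $1/r$. So Proposition 1 applies, and its coefficient is at most $0.44$.

For $\epsilon^2\le\ell\le1$, equation (6) gives $|a_t|\le(2+\epsilon t)e^{-\epsilon t}$. Thus $\|w_c\|_T\le2\|w(0)\|$, and $\|w\|_T\le2\|w(0)\|/0.56$. ∎

When $\delta=L$, this bound shows no acceleration. A bound on the size of the gap is then too weak, and we must use its sign.

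**Proposition 3** (Arbitrary nodes). *There is an absolute constant $c_0>0$ with the following property. If $\eta L\tau^2\le c_0$ and $\epsilon^2\le\eta\mu/2$, then policy $1$ has*

$$\rho=\gamma^{\tau/2}$$

*for every $\delta$. Consequently, $R_1=O(\sqrt\kappa)$.*

*Proof.* Appendix C shows that heterogeneity cannot move any eigenvalue of the round map outside the disc of radius $\gamma^{\tau/2}$. Identical nodes attain this radius. Taking equality in both conditions gives $1-\rho\ge1-e^{-h}$ with $h=\sqrt{c_0/(2\kappa)}$. ∎

**Proposition 4** (Reset buffers). *We have $R_{\mathrm{reset}}=O(1+\kappa/\tau^2+\delta^2/\mu^2)$.*

*Proof.* See Appendix B. ∎

## VI. Comparison Between the Policies

In this section, we prove lower bounds that hold for every choice of $(\eta,\gamma)$. We start with the restrictions imposed by identical nodes.

**Lemma 3.** *If policy $r$ has $\rho<1$, then $\eta L<2(1+\gamma)$ and*

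$$1-\rho\le\min\Big\{1-\gamma^\tau,\ \tau\sqrt{\eta\mu},\ \frac{2\tau\eta\mu}{1-\gamma}\Big\}.\tag{8}$$

*Proof.* Identical scalar nodes give $w(t)=a_tw(0)$. Let $z_\pm$ be the eigenvalues of $M_\ell$. Every nonzero eigenvalue appears in $a_t$, because $(1,0)$ is not an eigenvector. If $z_+^\tau=z_-^\tau$, the terms cannot cancel at multiples of $\tau$, since $a_0=1$. Hence $\rho\ge\max|z_\pm|^\tau$.

Stability at $\ell=\eta L$ gives the first claim. For (8), take $\ell=\eta\mu$ and use

$$z_+z_-=\gamma,\qquad(1-z_+)(1-z_-)=\ell,\qquad(1-z_+)+(1-z_-)\ge1-\gamma.$$

These give $\max|z_\pm|\ge\sqrt\gamma$ and $\min|1-z_\pm|\le\min\{\sqrt\ell,\,2\ell/(1-\gamma)\}$. ∎

**Proposition 5** (Lower bounds).

1. *For $1\le r\le\infty$, we have $R_r=\Omega(\Phi_r(\chi))$.*
2. $R_\infty=\Omega(\min\{\sqrt\kappa,\kappa/\tau^2\})$.
3. $R_{\mathrm{reset}}=\Omega(\kappa/\tau^2+\chi)$.

*Two equally weighted nodes in dimension at most two suffice.*

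*Proof.* See Appendix D. ∎

We can now state the main result.

**Theorem 1** (Averaging, keeping and resetting). *For all $\kappa\ge1$, $0<\delta\le L$ and $\tau\ge2$,*

$$\begin{aligned}
R_1&=\Theta\Big(1+\frac{\sqrt\kappa}{\tau}+\sqrt\chi\Big),\\
R_\infty&=\Theta\Big(1+\min\Big\{\sqrt\kappa,\frac{\kappa}{\tau^2}\Big\}+\chi\Big),\\
R_{\mathrm{reset}}&=\Theta\Big(1+\frac{\kappa}{\tau^2}+\chi\Big).
\end{aligned}$$

*For $\delta=L$, these are $\Theta(\sqrt\kappa)$, $\Theta(\kappa)$ and $\Theta(\kappa)$, respectively.*

*Proof.* If $\delta^2\le\mu L$, the upper bounds follow from Propositions 2 and 4. Otherwise $\chi=\kappa$, and they follow from Proposition 3 and (2). Lemma 3 gives $R_1\ge\sqrt\kappa/(2\tau)$. The remaining lower bounds follow from Proposition 5 and $R\ge1$. ∎

**Theorem 2** (Infrequent aggregation, similar nodes). *If $\delta^2\le\mu L$ and $\tau^2\ge\kappa/(1+\chi)$, then for every $r$,*

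$$R_r=\Theta\Big(1+\min\Big\{\frac{\delta^2}{\mu^2},\ \sqrt r\,\frac\delta\mu\Big\}\Big).$$

*Proof.* We have $\Phi_r(\kappa/\tau^2)\le\Phi_r(1+\chi)\le1+\Phi_r(\chi)$. Now apply Propositions 2 and 5. ∎

**Theorem 3** (Infrequent aggregation, arbitrary nodes). *If $\delta=L$ and $r\le\sqrt\kappa/10$, then $R_r=\Omega(r\sqrt\kappa)$.*

*Proof.* Appendix E shows that any parameters that would be faster make the method diverge on a system with two nodes in dimension three. ∎

## VII. Discussion

*1) Effect of $\tau$:* If $\tau=1$ were allowed, every policy $r$ would coincide with centralized MGD. The separation in Theorem 1 already holds at $\tau=2$. A separation also remains for arbitrarily small $\delta>0$. With averaged buffers, the complexity then falls in proportion to $1/\tau$ until it is constant. With kept buffers, it stays of order $\sqrt\kappa$ until $\tau$ reaches $\kappa^{1/4}$.

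*2) Effect of $r$:* In Theorem 2, for $r\le\chi$, a constant-factor error reduction uses $\Theta(\sqrt{r\chi})$ model aggregations and $\Theta(\sqrt{\chi/r})$ momentum aggregations. The total traffic is thus smallest for constant $r$. In Theorem 3, increasing $r$ does not even reduce the order of the number of momentum aggregations.

*3) Nodes without a common minimizer:* The lower bounds hold for every class containing our instances. Proposition 2 also extends to general quadratics. Let $\zeta^2=\overline{\|\nabla F_i(w^*)\|^2}$. In (9) below, the family $(\nabla F_i(w^*))_i$ is added to $\Delta w(s)$. By superposition and the same estimates without weights, the error bound grows by at most $0.44\zeta/(0.56\delta)<0.8\zeta/\delta$.

Adding the correction $\nabla F(w(0))-\nabla F_i(w(0))$ of [14] to the local gradients makes $\zeta\le\delta\|w(0)-w^*\|$. Restarting with a fresh correction every $O(Q)$ rounds then reduces the error by a factor $0.9$ each time.

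*4) Scope:* The theorems concern exact gradients, constant $(\eta,\gamma)$ and a server that only averages. They do not limit methods with server momentum [5], [15]. They also do not limit general distributed algorithms, for which the optimal dependence on the divergence is $\sqrt{\delta/\mu}$ [16], [17]. For $1<r<\infty$, we do not claim a complete characterization outside the range of Theorem 2.

## VIII. Conclusion

We have determined the round complexity of local MGD with averaged, kept and reset buffers on heterogeneous quadratics. Under unrestricted heterogeneity, the aggregation step of MFL is the only one of the three that preserves the square-root acceleration of centralized MGD. Performing it less often has a polynomial cost in the aggregation period.

## Appendix A: Proofs of Lemmas 1 and 2

**We begin with Lemma 1.** Since $m\le\min\{\tau,1/(1-\gamma)\}$,

$$\frac4{\tau^2}\le\sin^2\frac\pi\tau\le1+\gamma-2\sqrt\gamma\cos\frac\pi\tau=s_1\le(1-\gamma)^2+\frac{\pi^2}{\tau^2}\le\frac{11}{m^2}.$$

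For $1\le j\le\tau$, the polynomial $\psi_j$ has no zero below $s_1$. Its value at $\ell=0$ is $m_j\triangleq\sum_{i=0}^{j-1}\gamma^i$. Hence $\psi_j>0$, and (5) yields

$$\psi_j\le m_j,\qquad E=\ell\sum_{i=1}^{\tau-1}\gamma^{\tau-i}\psi_i\le\ell m^2.$$

The quantity $W_j=\psi_{j+1}m_j-\psi_jm_{j+1}$ satisfies $W_0=0$ and $W_j=\gamma W_{j-1}-\ell\psi_jm_j$. So $\psi_j/m_j$ is nonincreasing, and $\psi_i\ge\psi_\tau m_i/m$. The lower bound on $E$ now follows from

$$\sum_{i=1}^{\tau-1}\gamma^{\tau-1-i}m_i=\sum_{\substack{i,j\ge0\\ i+j\le\tau-2}}\gamma^{i+j}\ge\frac{m_{\tau-1}^2}2\ge\frac{m^2}8.$$

**Next we prove Lemma 2.** The eigenvalues $z_\pm$ of $M_\ell$ lie in the closed unit disc, and $\psi_j=\sum_{i=0}^{j-1}z_+^iz_-^{j-1-i}$. Thus $|\psi_j|\le j$.

If $\ell\tau^2\le1/2$, Lemma 1 applies. Since $1/2\le\gamma^\tau\le e^{-2h}$, equation (5) gives $1/4\le\psi_j-\psi_{j-1}\le\gamma^{j-1}$. The claims follow from (3) and (4).

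Otherwise, $\epsilon\le1/8$ and $\epsilon^2\le\ell/8$. So (6) applies with $7\ell/32\le\sin^2(\theta/2)\le2\ell/7$. It follows that

$$\tan^2(\theta/2)\le\ell,\qquad \sin^2\theta\ge5\ell/8,\qquad \epsilon^2/\sin^2\theta\le4h^2\le h.$$

Hence $q^2\le\max\{\ell,h\}$. The claims follow from $|a_j|,|b_j|\le\gamma^{j/2}\sqrt{1+q^2}$ and $\sqrt2/\gamma<2$. ∎

## Appendix B: Proofs of Propositions 1 and 4

**We first separate the average from the deviations.** Consider families $e=(e_i)$ with $\overline{e_i}=0$ and norm $\|e\|^2=\overline{\|e_i\|^2}$. Define

$$(\Delta w)_i=(H_i-H)w,\qquad(\hat He)_i=H_ie_i-\overline{H_je_j}.$$

Then $\|\Delta\|\le\delta$, $\Delta^*e=\overline{H_ie_i}$ and $0\preceq\hat H\preceq LI$. For $e_i=w_i-w$, we have

$$H_iw_i=(Hw+\Delta^*e)+(\Delta w+\hat He)_i.$$

Aggregation leaves the averages unchanged. Therefore

$$\begin{aligned}
w(t)-w_c(t)&=-\eta\sum_{s<t}\psi_{t-s}(\eta H)\,\Delta^*e(s),\\
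e(t)&=-\eta\sum_{s<t}G_{t,s}(\eta\hat H)\,\Delta w(s).
\end{aligned}\tag{9}$$

Here $G_{t,s}$ is the deviation at time $t$ caused by a unit force in the step from $s$ to $s+1$. Write $t=k\tau+j$ with $0\le j<\tau$. If $s\ge k\tau$, then $G_{t,s}=\psi_{t-s}$.

Otherwise write $s=(k-n)\tau-i$ with $n\ge0$ and $1\le i\le\tau$. Model aggregation sets the deviation to zero but retains its velocity, so (3) gives

$$G_{t,s}=\gamma\psi_j\,b_\tau^{\,n}\,(\psi_i-\psi_{i-1}).\tag{10}$$

If momentum is aggregated at the end of any of the rounds $k-n,\dots,k$, then $G_{t,s}=0$ instead. Only $n\le r-2$ can contribute.

**We now prove Proposition 1.** Lemma 2 and the assumption on $\eta L$ give $|b_\tau|\le e^{-h/2+1/(2r)}$ on $[0,\eta L]$. So (10) has modulus at most $4\tau e^{-nh/2}$, and

$$\begin{aligned}
\sum_{s<t}\|G_{t,s}(\eta\hat H)\|e^{\epsilon(t-s)/4}
&\le\tau^2\Big(e^{h/4}+4e^{h/2}\sum_{n=0}^{r-2}e^{-nh/4}\Big)\\
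&\le22\tau^2\min\{r,1/h\}.
\end{aligned}$$

The spectrum of $\eta H$ lies in $[\epsilon^2,1]$, where $|\psi_j|\le j(1-\epsilon)^{j-1}$. Thus

$$\sum_{j\ge1}\|\psi_j(\eta H)\|e^{\epsilon j/4}\le2/\epsilon^2.$$

Inserting both estimates into (9), with $\eta=\epsilon^2/\mu$, proves (7). ∎

**Finally, we prove Proposition 4.** Choose $h=1/4$, and choose $\eta$ so that

$$y\triangleq\eta\mu\tau^2=\min\Big\{\frac12,\ \frac{\tau^2}{4\kappa},\ \frac{\mu^2}{32\delta^2}\Big\}.$$

Then $\eta L\le1/4$, and Lemma 2 gives $\|a_\tau(\eta H)\|\le1-y/8$. During the first round, $w(s)=\overline{a_s(\eta H_i)}w(0)$ has norm at most $2\|w(0)\|$. By (9),

$$\|w(\tau)-w_c(\tau)\|\le2(\eta\delta\tau^2)^2\|w(0)\|\le\frac y{16}\|w(0)\|.$$

With reset buffers, every round repeats this map. Hence $\rho\le1-y/16$. ∎

## Appendix C: Proof of Proposition 3

Let $\alpha>0$ be a small absolute constant, fixed at the end, and put $c_0=\alpha^2/2$.

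**We first remove the damping.** At each node, let

$$y=\gamma^{-t/2}w_i(t),\qquad y^-=\gamma^{-(t-1)/2}\big(w_i(t)-v_i(t)\big),$$

and use the coordinates $x=(y+y^-)/2$ and $u=\tau(y-y^-)$. This change of variables is the same at all nodes, so it commutes with averaging the pair $(w_i,v_i)$. Put

$$A_i=B_i-\beta I,\qquad B_i=\frac{\tau^2\eta H_i}{\sqrt\gamma},\qquad\beta=\frac{\tau^2\epsilon^2}{\sqrt\gamma}.$$

The hypotheses give $0\preceq B_i\preceq\alpha^2I$ and $\overline{B_i}\succeq2\beta I$. In particular, $\|A_i\|\le\alpha^2$.

On an eigenspace of $A_i$ with eigenvalue $\lambda$, the local update acts on $(x,u)$ as

$$\left[\begin{pmatrix}1&\frac1{2\tau}\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\frac\lambda\tau&1\end{pmatrix}\begin{pmatrix}1&\frac1{2\tau}\\0&1\end{pmatrix}\right]^\tau=\begin{pmatrix}C(\lambda)&S(\lambda)\\-K(\lambda)&C(\lambda)\end{pmatrix}.$$

The diagonal entries agree because they agree for one step. The determinant is $C^2+SK=1$.

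Expand the product in $\lambda$. Each of the $\binom\tau n$ terms of degree $n$ is $(-\lambda/\tau)^n$ times a matrix with entries in $[0,1]$. So the coefficients of degree $n$ have modulus at most $1/n!$, and $|C''|,|S''|,|K''|\le e$ on $[-1,1]$. The terms of degree zero and one give $C(0)=S(0)=1$, $K(0)=0$ and

$$C'(0)=-\tfrac12,\qquad S'(0)=-\tfrac16-\tfrac1{12\tau^2},\qquad K'(0)=1.$$

Since $\tau\ge2$,

$$C'(0)^2+S'(0)K'(0)\ge\tfrac1{16}.\tag{11}$$

Let $\mathbf C=\overline{C(A_i)}$, and define $\mathbf S$ and $\mathbf K$ likewise. These matrices are real and symmetric. It suffices to prove $|z|\le1$ whenever

$$zx=\mathbf Cx+\mathbf Su,\qquad zu=-\mathbf Kx+\mathbf Cu\tag{12}$$

has a nonzero complex solution $(x,u)$.

**Next we show that $z$ is not real.** We have $\mathbf S\succeq I/2$, so $x\ne0$. Normalize $\|x\|=1$. From $K(\lambda)\ge\lambda-2\lambda^2$ and $A_i^2\preceq\alpha^2(B_i+\beta I)$, we get $\mathbf K\succeq(1-6\alpha^2)\beta I\succ0$. Eliminating $u$ gives

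$$\big[(z-\mathbf C)\mathbf S^{-1}(z-\mathbf C)+\mathbf K\big]x=0.$$

For real $z$ this matrix is positive definite, which is impossible.

By (12), the number

$$z(u^*x+x^*u)=2\operatorname{Re}(u^*\mathbf Cx)+u^*\mathbf Su-x^*\mathbf Kx$$

is real. Hence $\operatorname{Re}x^*u=0$, and we can write $u=\mathrm i\omega x+u_\perp$ with $\omega$ real and $u_\perp\perp x$.

In the coordinates $(\alpha x,u)$, the matrix of (12) is $I+O(\alpha)$. So $|z-1|=O(\alpha)$, and the first equation of (12) gives $|\omega|\le\|u\|=O(\alpha)$.

**We then bound $u_\perp$.** Define a probability measure $\nu$ on $[-\alpha^2,\alpha^2]$ by $\int\phi\,d\nu=\overline{x^*\phi(A_i)x}$. Let $\lambda_0$ and $\sigma^2$ be its mean and variance, and let $P=I-xx^*$. Subtracting $\phi(\lambda_0)x$ and applying Jensen's inequality gives

$$\|P\,\overline{\phi(A_i)}\,x\|\le\operatorname{Lip}(\phi)\,\sigma.$$

With $f=P\overline{A_i}x$, we obtain $\|f\|\le\sigma$ and

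$$P\mathbf Kx=f+O(\alpha^2\sigma),\qquad P\mathbf Cx=-f/2+O(\alpha^2\sigma),\qquad P\mathbf Sx=O(\sigma).$$

Applying $P$ to (12) yields

$$P\mathbf Su_\perp=-P\mathbf Cx-\mathrm i\omega P\mathbf Sx,\qquad P\mathbf Kx=\mathrm i\omega P\mathbf Cx+P(\mathbf C-z)u_\perp.$$

The first identity gives $\|u_\perp\|=O(\|f\|+\alpha\sigma)=O(\sigma)$. The second then gives $\|f\|=O(\alpha\sigma)$. Returning to the first, we get $\|u_\perp\|=O(\alpha\sigma)$. Therefore $x^*\mathbf Su_\perp$ and $x^*\mathbf Cu_\perp$ are both $O(\alpha\sigma^2)$.

**Finally, we compute $|z|$.** Let $\bar c,\bar s,\bar k$ be the $\nu$-means of $C,S,K$. Multiplying (12) by $x^*$ gives

$$z=\bar c+\mathrm i\omega\bar s+O(\alpha\sigma^2),\qquad \mathrm i\omega z=-\bar k+\mathrm i\omega\bar c+O(\alpha\sigma^2).$$

Thus $\omega^2\bar s=\bar k+O(\alpha\sigma^2)$, and $|z|^2=\bar c^2+\bar s\bar k+O(\alpha\sigma^2)$. Since $C^2+SK=1$,

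$$1-\bar c^2-\bar s\bar k=\frac12\iint\Big[\big(C(\lambda)-C(\lambda')\big)^2+\big(S(\lambda)-S(\lambda')\big)\big(K(\lambda)-K(\lambda')\big)\Big]d\nu\,d\nu.$$

By (11), the right side is at least $(1/16-O(\alpha^2))\sigma^2$. Hence

$$|z|^2\le1-\big(\tfrac1{16}-O(\alpha)\big)\sigma^2\le1$$

for a sufficiently small absolute $\alpha$. Undoing the rescaling gives $\rho\le\gamma^{\tau/2}$. ∎

## Appendix D: Proof of Proposition 5

Throughout, fix parameters with $\rho<1$.

**We first construct the instance.** Like the lower bound for local gradient descent in [11], it uses quadratics with a shared minimizer. For $2\mu\le\lambda\le\chi\mu$, put $p=\mu/\lambda$ and $\ell=\eta\lambda$. Take

$$H_\pm=\lambda n_\pm n_\pm^{\mathrm T},\qquad n_\pm=(\sqrt p,\ \pm\sqrt{1-p}).$$

Then $H=\operatorname{diag}(\mu,\lambda-\mu)$ and $\|H_\pm-H\|\le\sqrt{\lambda\mu}\le\delta$, so Assumption 1 holds.

Start at $(1,0)$. The nodes remain mirror images, and the aggregated model is $(x,0)$. Write the velocity of node $+$ as $\sqrt p\,y\,n_++\sqrt{1-p}\,u\,n_\perp$, where $n_\perp=(\sqrt{1-p},-\sqrt p)$. By (3), one round gives

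$$\begin{aligned}
x'&=(1-p)(x+\gamma mu)+p(a_\tau x+\gamma\psi_\tau y),\\
u'&=\gamma^\tau u,\qquad y'=-\ell\psi_\tau x+b_\tau y.
\end{aligned}\tag{13}$$

Momentum aggregation then replaces both $u'$ and $y'$ by $(1-p)u'+py'$.

**We prove part 1 for large step sizes.** We may assume $\chi\ge44$, since $R_r\ge1$. Suppose $\eta\chi\mu\ge s_1$. The zeros of $\psi_\tau$ satisfy $s_{i+1}\le4s_i$ and $s_{\tau-1}\ge1+\gamma>\eta L/2$. So we can choose $\lambda\in[\chi\mu/4,\chi\mu]$ with $\psi_\tau=0$.

Then $a_\tau=b_\tau$ by (4), and $a_\tau b_\tau=\det M_\ell^\tau=\gamma^\tau$. Thus $|a_\tau|\le1$. In (13), $u$ and $y$ remain zero and $x'\ge(1-2p)x$. Hence

$$\eta\chi\mu\ge s_1\quad\Longrightarrow\quad1-\rho\le8/\chi.\tag{14}$$

**We next treat small step sizes.** Suppose $\eta\chi\mu<s_1$, and take $\lambda=\chi\mu/22$. Lemma 1 gives $E\le\ell m^2\le1/2$. Put $g=1-\gamma^\tau$. Then

$$1-|b_\tau|\ge\max\{E,g/2\},\qquad a_\tau\ge b_\tau-\ell m\ge-1.$$

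For $U=\gamma m|u|$, $Y=\gamma m|y|$ and $x>0$, equation (13) and Lemma 1 yield

$$x'\ge(1-2p)x-U-pY,\qquad U'=(1-g)U,\qquad Y'\le8Ex+|b_\tau|Y.\tag{15}$$

Let $\vartheta=34p(1+1/(rg))$, and suppose first that $\vartheta\le g/4$. We show by induction that after round $k$,

$$x_k\ge(1-\vartheta)x_{k-1}>0,\qquad U_k,Y_k\le16x_k,\qquad U_k\le16p\sum_{\substack{1\le j\le k\\ r\mid j}}(1-g)^{k-j}x_j.$$

Initially $x_0=1$ and $U_0=Y_0=0$. Since $(1-g)/(1-\vartheta)\le1-g/2$, the hypotheses up to round $k$ imply

$$U_k\le16p\Big(1+\frac2{rg}\Big)x_k.$$

So (15) gives $x'\ge(1-\vartheta)x_k$. It also gives $U',Y'\le16(1-g/4)x_k\le16x'$. A momentum aggregation preserves these two bounds and adds at most $16px'$ to $U'$. This completes the induction, so $1-\rho\le\vartheta$.

If instead $\vartheta>g/4$, then $1-\rho\le g<4\vartheta$ by (8). Together with (14), we obtain in all cases

$$1-\rho\le\frac{3000}\chi\Big(1+\frac1{rg}\Big).\tag{16}$$

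Substituting $g\ge1-\rho$ gives $1-\rho\le3000/\chi+\sqrt{3000/(r\chi)}$. This proves part 1.

**For part 2, we show that $|b_\tau|\le1$ on $(\eta\mu,\eta L)$.** Suppose otherwise. Then $\gamma>0$, and $b_\tau$ is a nonconstant polynomial. Choose two scalar nodes whose curvatures differ by less than $\delta$, such that their values of $b_\tau$ are distinct, have the same sign and exceed one in modulus. Both have $\psi_\tau\ne0$, since $\psi_\tau=0$ forces $|b_\tau|\le1$.

By (3), policy $\infty$ started at $w(0)=1$ has the generating function

$$\sum_{k\ge0}w(k\tau)z^{-k}=\frac z{\Xi(z)},\qquad\Xi(z)=z-\overline{a_\tau}+\overline{\Big(\frac{\gamma\ell\psi_\tau^2}{z-b_\tau}\Big)}.$$

Both residues of $\Xi$ are positive, so $\Xi$ vanishes between its two poles. That zero has modulus greater than one, which contradicts $\rho<1$.

We may assume $\kappa\ge256$. Put $\ell_0=\eta L/4<1$, and suppose that

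$$\ell_0\tau^2\ge(8\pi)^2\qquad\text{and}\qquad\tau(1-\gamma)\le\ell_0/512.\tag{17}$$

For $\theta\in[\sqrt{\ell_0}/4,\sqrt{\ell_0}/2]$, the corresponding $\ell$ in (6) lies in $[\ell_0/32,\ell_0]\subset(\eta\mu,\eta L)$. Also $q\ge\theta/4$. On this interval, $\tau\theta-\arctan q$ varies by more than $\pi$, so it meets a multiple of $\pi$. At that point,

$$b_\tau^2=\gamma^\tau(1+q^2)\ge(1-\ell_0/512)(1+\ell_0/256)>1,$$

a contradiction. Thus one of the conditions in (17) fails. By (8), either $1-\rho=O(1/\sqrt\kappa)$ or $1-\rho=O(\tau^2/\kappa)$.

**Finally, we prove part 3.** With reset buffers, identical scalar nodes give $\rho\ge\max_{\mu\le\lambda\le L}|a_\tau(\eta\lambda)|$. The polynomial $a_\tau$ has degree at most $\tau$ and $a_\tau(0)=1$. For $\kappa>1$, the extremal property of Chebyshev polynomials gives

$$\rho\ge\frac1{\cosh(\tau\xi)},\qquad\text{where }\cosh\xi=\frac{\kappa+1}{\kappa-1}.$$

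Hence $1-\rho\le\tau^2\xi^2/2\le2\tau^2/(\kappa-1)$.

Moreover, $|a_\tau|<1$ on $[\eta\mu,\eta L]$. If $\chi\ge2$, use (13) with $\lambda=\chi\mu$ and $u=y=0$ in every round. This gives $\rho\ge1-2/\chi$. ∎

## Appendix E: Proof of Theorem 3

Suppose the theorem is false. Then there is a sequence of admissible parameters for which $(1-\rho)r\sqrt\kappa\to\infty$. All limits below are along this sequence. Put $n=r\tau$.

**We first locate the parameters.** We have $\chi=\kappa$ and $(1-\rho)\kappa\to\infty$. Proposition 5 forces $r\to\infty$. Inequality (16) forces $rg\to0$, so $n(1-\gamma)\to0$. Implication (14) forces $\eta L<s_1$, and hence eventually $\eta L\tau^2\le11$. From (8),

$$\eta Ln^2\to\infty,\qquad1-\gamma=o(\eta L\tau).$$

Also $\eta\mu n^2\le11r^2/\kappa\le0.11$. Both $n(1-\gamma)$ and $\eta\mu\tau n$ are therefore $o(\min\{1,\eta L\tau n\})$. We can thus choose $\xi>0$ with

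$$n(1-\gamma)+\eta\mu\tau n=o(\xi),\qquad\xi=o(\min\{1,\eta L\tau n\}).$$

**Next we construct two modes with the same phase after $n$ steps.** Put $\omega_1=\pi/6$, $\omega_2=13\pi/6$ and $\theta_j=\omega_j/n$. Define

$$\ell_j=\epsilon^2+4\sqrt\gamma\sin^2\frac{\theta_j}2,\qquad\ell=\frac\xi{\tau n},\qquad c_j=\frac{\theta_j\sqrt\ell}2,$$

$$\eta H_\pm=\begin{pmatrix}\ell_1&0&\pm c_1\\0&\ell_2&\pm c_2\\\pm c_1&\pm c_2&\ell\end{pmatrix}.$$

Since $\ell_j=(1+o(1))\theta_j^2$, we have $\sum_jc_j^2/\ell_j=(1/2+o(1))\ell$. So $H_\pm\succeq0$. All diagonal entries are at least $\eta\mu$ and are $o(\eta L)$. As $H_\pm\preceq2H$, Assumption 1 eventually holds with $\delta=L$.

Start with third coordinate zero. By symmetry, the local models are $(x,\pm e)$ with $x\in\mathbb R^2$. By (9), during a period $0\le t<n$, the coordinate $x_j$ follows MGD with parameter $\ell_j$ and the additional force

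$$f_j(t)=c_j\sum_{0\le s<t}G_{t,s}(\ell)\,\big(c_1x_1(s)+c_2x_2(s)\big).\tag{18}$$

Equation (5) gives $\psi_i(\ell)-\psi_{i-1}(\ell)=1-o(1/r)$ uniformly for $i\le\tau$. By (10), $G_{t,s}=(1+o(1))(t\bmod\tau)$ when $s$ lies in an earlier round of the period. Within the same round, $|G_{t,s}|\le\tau$.

**We now compute the map over one period.** The unforced modes are $z_j^t$ and $\bar z_j^t$, where $z_j=\sqrt\gamma e^{\mathrm i\theta_j}$. By construction,

$$z_1^n=z_2^n=z_0\triangleq\gamma^{n/2}e^{\mathrm i\pi/6}.$$

We use the four mode amplitudes as coordinates. Since $\psi_t(\ell_j)=(z_j^t-\bar z_j^t)/(z_j-\bar z_j)$, the force adds

$$\frac{z_0}{z_j-\bar z_j}\sum_{t=0}^{n-1}z_j^{-t}f_j(t)$$

to the final amplitude of mode $z_j$. The same formula with conjugated roots holds for $\bar z_j$.

The force (18) is $O(\xi/n^2)\max_s\|x(s)\|$. For bounded initial amplitudes, it therefore changes the trajectory and the amplitudes by $O(\xi)$. Replacing $x$ in (18) by its unforced value causes an error of $O(\xi^2)$.

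Let $J_j=\int_0^1e^{-\mathrm i\omega_jt}dt$. The mean of $t\bmod\tau$ over a round is $(\tau-1)/2$, and $r\to\infty$. Hence

$$\begin{aligned}
\sum_{0\le s<t<n}z_j^{-t}G_{t,s}z_k^s
&=\frac{(\tau-1)n^2}2\left(\int_0^1\!\!\int_0^te^{-\mathrm i\omega_jt+\mathrm i\omega_ks}\,ds\,dt+o(1)\right)\\
&=\frac{(\tau-1)n^2}2\left(\frac{\mathbb 1\{j=k\}-J_j}{\mathrm i\omega_k}+o(1)\right).
\end{aligned}$$

Also $c_jc_k/(z_j-\bar z_j)=(1+o(1))\ell\theta_k/(8\mathrm i)$. So the period map is $\operatorname{diag}(z_0,z_0,\bar z_0,\bar z_0)+O(\xi)$, and its upper left block is

$$z_0\left[I+\frac{\tau-1}{16\tau}\,\xi\begin{pmatrix}J_1-1&J_1\\J_2&J_2-1\end{pmatrix}+o(\xi)\right].$$

**Finally, we exhibit an unstable eigenvalue.** The displayed constant matrix has the distinct eigenvalues $-1$ and $J_1+J_2-1$. The second satisfies

$$\operatorname{Re}(J_1+J_2)-1=\frac{\sin\omega_1}{\omega_1}+\frac{\sin\omega_2}{\omega_2}-1=\frac{42}{13\pi}-1>0.$$

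Because $z_0$ stays separated from $\bar z_0$, the off-diagonal blocks contribute only $O(\xi^2)$ to the Schur complement. Moreover, $|z_0|=1-o(\xi)$ and $(\tau-1)/\tau\ge1/2$. The period map therefore has a simple eigenvalue of modulus at least

$$1+\frac\xi{32}\Big(\frac{42}{13\pi}-1\Big)-o(\xi)>1.$$

Its left and right eigenvectors converge to those of the constant matrix, padded with zeros. An initial model $x$ with zero momentum has amplitudes $(1+o(1))x_j/2$ on the modes $z_j$. So some real $x$ excites this eigenvalue, and the right eigenvector has a nonzero model component. Hence $\rho>1$, a contradiction. ∎
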